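\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{question}[thm]{Question}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\T}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\define}{\coloneqq}
\newcommand{\val}[1]{\langle #1\rangle}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}\quad}

\title{On the Exponential Cost of Decimal Weights\\ in ReLU Neural Networks With Bounded Depth}
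\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averkov, Hojny, and Merkert [ICLR~2025] proved that ReLU networks whose weights are decimal fractions need $\lceil\log_3(n+1)\rceil$ hidden layers to represent $\max\{0,x_1,\dots,x_n\}$. With arbitrary rational weights, two hidden layers are now known to suffice. If the size of a network is ignored, a number format can never cost more than logarithmically many layers.

We show that the cost is exponentially higher once size is counted. We construct a function of $n$ variables with integer slopes that is represented by $\bigO(n)$ neurons in two hidden layers, with integer weights except for one weight~$1/3$. Every network with decimal weights and $k$ hidden layers that represents it has size $2^{\Omega(n/k)}$. Polynomial size thus requires $\Omega(n/\log n)$ layers. An analogous bound holds for every ring of weights that omits some rational number, and it persists if max-pooling is allowed. We also prove that the trade-off is tight for $k$ between a power of $\log n$ and $n/\log n$, and that, up to polylogarithmic factors, no rational network with polynomially bounded numerators and denominators loses more layers.
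\end{abstract}

\section{Introduction}

The weights of a neural network are stored in a number format, and this format limits what an architecture can compute. We study this limitation for \emph{exact} representations, in which the network has to return $f(x)$ for all inputs $x\in\R^n$. Our networks use the ReLU activation, so the functions in question are the continuous piecewise linear (CPWL) ones \citep{abmm}. We call the linear coefficients of the affine pieces of such a function its \emph{slopes}.

The influence of the number format was discovered in work on the conjecture of \citet{hbds} that $\max\{0,x_1,\dots,x_n\}$ needs $\lceil\log_2(n+1)\rceil$ hidden layers. \citet{hhl} proved this for integer weights. \citet{ahm} treated \emph{$N$-ary fractions}, that is, integers divided by powers of~$N$, which include binary and decimal floating point numbers. They obtained the lower bound $\lceil\log_p(n+1)\rceil$ for each prime $p$ not dividing~$N$. For unrestricted weights the conjecture is false \citep{bbhsy}. In fact, two hidden layers with rational weights represent every rational CPWL function \citep{bhrsy,tr,zimmermann}. The logarithmic bounds therefore measure the price of the number format itself.

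As long as only depth is counted, this price cannot be more than logarithmic: every CPWL function with slopes in a ring $R$ has a network with weights in $R$ and $\bigO(\log n)$ hidden layers \citep{wangsun,abmm}. Such networks can be huge, however. This leaves open whether a \emph{small} and shallow rational network can be converted to decimal weights, whenever its slopes permit this, while staying small and reasonably shallow. Our main result is that it cannot, even if only one weight has to be removed.

\begin{thm}\label{thm:main1}
There is a constant $\gamma>0$ such that, for all integers $n\ge132$ and $q\ge2$, some CPWL function $f_{n,q}\colon\R^n\to\R$ with integer slopes has the following properties.
\begin{enumerate}[(a)]
\item It is represented by a ReLU network without biases that has two hidden layers, of widths at most $4n$ and $1$. The output weight is $1/q$, and all other weights are integers of absolute value $\bigO(qn)$.
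\item Let $R\subseteq\R$ be a ring with $1/q\notin R$. If a ReLU network with weights in $R$ and hidden layers of widths $n_1,\dots,n_k$ represents $f_{n,q}$, then
\[
(1+n_1)(1+n_2)\cdots(1+n_k)\ \ge\ 2^{\gamma n}.
\]
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:decimal}
A ReLU network with $k$ hidden layers that represents $f_{n,3}$ and whose weights are decimal fractions has at least $2^{\gamma n/k}-1$ neurons. In particular, such networks need $\Omega(n/\log n)$ hidden layers if their size is polynomial in~$n$.
\end{cor}

The weights in these statements may be arbitrarily large and have arbitrarily many digits, and the biases may be any real numbers. The proof also covers skip connections and max-pooling units of any fan-in, and it only needs the network to be correct near the origin; see Theorem~\ref{thm:obstruction}. Max-pooling removes the obstruction of \citet{ahm} for the maximum function, but it does not remove the one found here.

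Our second result gives a matching way to divide a network by a prime.

\begin{thm}\label{thm:main2}
Let $p$ be a prime and let $f\colon\R^n\to\R$ have integer slopes. Suppose that $pf$ is represented by a ReLU network with integer weights and biases, $k$ hidden layers, and $s$ neurons. Then, for every $\ell\in\N$, the function $f$ is represented by a ReLU network with integer weights that has
\[
k+\bigO(\ell)+\poly(\log(nsp))\ \text{ hidden layers}\quad\text{and}\quad p^{2(n+s)/\ell}\poly(n,s,p)\ \text{ neurons}.
\]
\end{thm}

\begin{cor}\label{cor:tight}
Fix $N\in\N$ and a prime $p$ not dividing $N$. There is a constant $C$ such that, for large $n$ and $(\log n)^C\le k\le n/\log n$, the smallest ReLU network for $f_{n,p}$ with $N$-ary weights and at most $k$ hidden layers has size $2^{\Theta(n/k)}$. Hence $\Theta(n/\log n)$ hidden layers are necessary and sufficient for polynomial size.
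\end{cor}

Finally, we bound the loss for arbitrary rational networks. If their size, numerators, and denominators are polynomial in $n$, the next theorem shows that $f_{n,3}$ is a worst case up to polylogarithmic factors.

\begin{thm}\label{thm:main3}
Let $N\in\N$ and let the slopes of $f\colon\R^n\to\R$ be $N$-ary fractions. Suppose that $f$ is represented by a ReLU network with $k$ hidden layers and $s$ neurons whose weights and biases are quotients of integers of absolute value at most $W$. Then $f$ is represented by a ReLU network with $N$-ary weights, $k+n\cdot\poly(\log(nsW))$ hidden layers, and $\poly(n,s,\log W)$ neurons.
\end{thm}

\myparagraph{Outline}
After fixing notation and reviewing the literature, we explain the proof strategy and collect our tools in Section~\ref{sec:strategy}. Section~\ref{sec:function} constructs $f_{n,q}$, and Section~\ref{sec:obstruction} proves the lower bound. Section~\ref{sec:division} shows how to divide a network by a prime power. The main theorems are derived in Section~\ref{sec:main}, and Section~\ref{sec:conclusions} concludes. Four auxiliary lemmas are proved in the appendix.

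\myparagraph{Basic Notation for ReLU Networks}
Let $\sigma(\eta)=\max\{0,\eta\}$. A \emph{ReLU network} with $k$ hidden layers of \emph{widths} $n_1,\dots,n_k$ is a composition $T_{k+1}\circ\sigma\circ T_k\circ\dots\circ\sigma\circ T_1$ of affine maps $T_j\colon\R^{n_{j-1}}\to\R^{n_j}$, where $n_0=n$, $n_{k+1}=1$, and $\sigma$ acts on each coordinate. The linear coefficients of the $T_j$ are the \emph{weights}, and their constant terms are the \emph{biases}. The \emph{size} is the number $n_1+\dots+n_k$ of neurons. Rings are subrings of $\R$ containing $\Z$. As in \citet{ahm}, a restriction on the weights does not restrict the biases. We write $\poly(\cdot)$ for a quantity bounded by a universal polynomial in the listed arguments.

\myparagraph{Related Literature}
The closest results are those of \citet{hhl} and \citet{ahm}, which rest on volumes of lattice polytopes modulo a prime. Combining the latter with an explicit construction, \citet{ruess} separated rational from decimal weights at two hidden layers. \citet{tr} and \citet{cheng} study which integer multiples of the maximum have integer networks with two hidden layers. All these results concern networks of unlimited width.

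Exponential separations between depths are known for real weights; see, e.g., \citet{telgarsky}, \citet{eldan}, \citet{abmm}, and \citet{safranlayer}. Their arguments do not depend on the ring of weights, so they cannot apply to a function that has a small shallow real network. For threshold circuits, the situation is opposite to ours: arbitrary weights can be replaced by small integers with one more layer and polynomial overhead \citep{ghr}. The barriers of \citet{vardi} concern approximation and do not affect Theorem~\ref{thm:main1}. Indeed, rounding $1/q$ approximates $f_{n,q}$ well on bounded sets.

Our upper bounds simulate Boolean circuits at a scale that depends on the input. This device appears in recent work on $(\max,+,-)$-circuits and virtual extended formulations \citep{vef}, and we do not claim it as new. The contribution of Theorems~\ref{thm:main2} and~\ref{thm:main3} is the control of the depth.

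\section{Proof Strategy and Theoretical Concepts}\label{sec:strategy}

Like \citet{ahm}, we use an invariant with values modulo an integer. Ours is a part of the gradient, reduced modulo $q$, which we call the \emph{residue}. We approach the origin along a curve whose coordinates have many different orders of magnitude. Along such a curve, some neurons are on, some are off, and some are tied at zero. Only the tied ones can react when smaller terms are added to the curve.

We choose the curve so that the residue of every tied neuron is a word of an error-correcting code. A nonzero word has large support, so logarithmically many further terms break all ties with nonzero residue in one layer. After this has been done for each layer in turn, the residue of the output can no longer change. The function $f_{n,q}$, on the other hand, is built so that its residue can still change after linearly many terms. The layer-by-layer scheme is in the spirit of adversary arguments for parallel algorithms \citep{kuw,nemirovski}. \citet{safranmax} also eliminates layers by restricting the inputs.

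For the upper bounds, we reverse this picture and remove the orders of magnitude present in a network from the largest to the smallest. Removing one order per round, an idea that goes back to \citet{franktardos}, gives Theorem~\ref{thm:main3}. Removing many per round by an enumeration gives Theorem~\ref{thm:main2}.

\myparagraph{Some Basic Notation}
We write $[m]=\{1,\dots,m\}$, $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $\F_p$ for the field with $p$ elements. The support of a vector $v$ is $\supp v$, and $v$ is \emph{supported in} $J$ if $\supp v\subseteq J$. A statement about $\eps$ holds \emph{eventually} if it holds for all sufficiently small $\eps>0$.

\subsection{Max Networks Along a Curve}\label{sec:curves}

We prove the lower bound in a more general model. A \emph{max network over $R$} consists of units arranged in layers $1,\dots,k$. Each unit returns the maximum of a finite list of \emph{arguments}. An argument is an affine function of the inputs and of units in earlier layers, with linear coefficients in $R$ and a real constant term. The output is one further such function, which we regard as the only argument of layer $k+1$. A \emph{comparison} is an unordered pair of arguments of the same unit. A ReLU layer of width $n_j$ has exactly $n_j$ comparisons, and any layer with $S$ arguments has at most $S^2$.

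For a finite sequence $\bv=(v_1,\dots,v_J)$ of vectors in $\R^n$, consider the curve
\[
x_\bv(\eps)\define\eps v_1+\eps^2v_2+\dots+\eps^Jv_J .
\]
Evaluating a network along it is a form of lexicographic differentiation \citep{nesterov}. By induction over the layers, every argument is eventually a polynomial in $\eps$ of degree at most $J$ along the curve. Hence the difference of the two arguments in a comparison eventually has constant sign. If this sign is zero, the comparison is \emph{tied under $\bv$}.

In each unit, we \emph{select} the first argument that is eventually maximal. If all units are replaced by their selected arguments, each argument $a$ becomes an affine function $L_\bv(a)$ of the input. This function has linear coefficients in $R$ and eventually agrees with $a$ along the curve. We say that $\bv'$ \emph{extends} $\bv$ if it is obtained by appending vectors to $\bv$.

\begin{lem}\label{lem:ties}
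Let $\{a,a'\}$ be a comparison.
\begin{enumerate}[(a)]
\item If it is tied under $\bv$, then the linear part of $L_\bv(a)-L_\bv(a')$ vanishes on every vector of $\bv$.
\item If it is not tied under $\bv$, then it has the same sign under every extension of $\bv$.
\end{enumerate}
\end{lem}
\begin{proof}
In (a), the values in question are coefficients of the zero polynomial. In (b), $a-a'$ is eventually a nonzero polynomial of degree at most $J$ along $x_\bv$. An extension changes the curve by $\bigO(\eps^{J+1})$, and $a-a'$ is a Lipschitz function of the input.
\end{proof}

\subsection{A Sparse Parity-Check Matrix}

Our code is an expander code in the sense of \citet{sipser}. Property~(a) below gives it large distance over every ring at once. The standard probabilistic proof is given in Appendix~\ref{app:matrix}.

\begin{lem}\label{lem:matrix}
Let $\delta=2^{-29}$, $b\in\N$, and $m=32b$. There is a matrix $A\in\{0,1\}^{3b\times m}$ with three ones per column such that the following holds for all $U\subseteq[m]$.
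\begin{enumerate}[(a)]
\item If $1\le|U|\le\delta m$, then some row of $A$ has exactly one nonzero entry in the columns $U$.
\item If $|U|\ge m/2$, then $Ac^+=Ac^-$ for two distinct vectors $c^+,c^-\in\{0,1\}^m$ supported in $U$.
\end{enumerate}
\end{lem}

\subsection{Boolean Circuits at a Variable Scale}\label{sec:boolean}

This subsection is needed only for the upper bounds. All networks in it have integer weights. We let neurons read all earlier layers. By $\eta=\sigma(\eta)-\sigma(-\eta)$, such a network with $S$ neurons in $D$ layers can be turned into an ordinary one with $\bigO((n+S)D)$ neurons in $D$ layers. The maximum and minimum of two numbers take one layer. Hence $d$ numbers can be sorted by $\poly(d)$ neurons in $\bigO(\log^2d)$ layers \citep{batcher}. In particular, if more than half of several networks return the desired value, we can recover it as their median. Medians are used for a similar purpose by \citet{lu}.

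For $\tau\ge0$, a bit $\beta$ is \emph{encoded at scale $\tau$} by the number $\beta\tau$. An integer is encoded by the binary digits of its positive part and of its negative part. Our Boolean circuits have NOT gates as well as AND and OR gates of unbounded fan-in.

\begin{lem}[{cf.\ \citealp{vef}}]\label{lem:scale}
Suppose that a network has computed $\tau\ge0$.
\begin{enumerate}[(a)]
\item A Boolean circuit with $G$ gates and depth $D$ can be evaluated on bits encoded at scale $\tau$ by $\bigO(G)$ neurons in $\bigO(D)$ layers.
\item Given $\eta\in\R$ and an $L$-bit integer $a$ encoded at scale $\tau$, one layer of $\bigO(L)$ neurons computes $a\eta$, provided that $a=0$ or $|\eta|\le\tau$. If $\tau=0$, this layer returns $0$ for every $\eta$.
\end{enumerate}
\end{lem}
\begin{proof}
The expressions $\tau-\beta\tau$ and $\tau-\sigma(\tau-\sum_i\beta_i\tau)$ encode NOT and OR, and AND is composed of these. For (b), note that $\sigma(\eta+\beta\tau)-\sigma(\eta-\beta\tau)-\beta\tau$ is the point of $[-\beta\tau,\beta\tau]$ closest to $\eta$. It equals $\beta\eta$ if $\beta=0$ or $|\eta|\le\tau$. Add these terms over the digits of $a$, with signed powers of two as weights.
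\end{proof}

\section{Results and Proofs}\label{sec:results}

Sections~\ref{sec:function} and~\ref{sec:obstruction} contain the lower bound. Section~\ref{sec:division} is independent of them and prepares the upper bounds.

\subsection{A Function With Integer Slopes}\label{sec:function}

Fix an integer $q\ge2$ and a matrix $A$ as in Lemma~\ref{lem:matrix}, and let $B\define(A\mid-A)\in\Z^{3b\times2m}$. The input is
\[
x=(u,w,z,t)\in\R^{3b}\times\R^{2m}\times\R^{2m}\times\R,
\]
so that $n=131b+1$. We put
\[
y\define B\T u+qw\in\R^{2m}.
\]
If $c$ is an integer vector with $Bc=0$, then $c\T y/q=c\T w$ has integer coefficients. This is the way codes give rise to lattices in Construction~A \citep{conway}. Consequently, $\frac1q\sum_i\sigma(y_i)$ has integer slopes wherever the indicator vector of $\{i:y_i>0\}$ lies in the kernel of $B$. The inputs $z$ and $t$ allow one hidden layer to test this condition. Let
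\begin{align*}
\varphi(\eta,\zeta)&\define\zeta-\sigma(\eta)+2\sigma(\eta-\zeta)+2\sigma(-\zeta),\\
\psi(\zeta,t)&\define|\zeta|+|\zeta-2t|-|\zeta-t|-|t|\ =\ \min\{|\zeta|,|\zeta-2t|\}.
\end{align*}
If $\zeta\ge\sigma(\eta)$, then $\varphi(\eta,\zeta)=\zeta-\sigma(\eta)$. Moreover, we always have $\sigma(\eta)-\zeta\le\sigma(\eta-\zeta)+\sigma(-\zeta)$. Thus $\varphi(\eta,\zeta)\ge|\zeta-\sigma(\eta)|$, and $\varphi(\eta,\sigma(\eta))=0$. Now define
\begin{align*}
P&\define\|Bz\|_1+\sum_{i=1}^{2m}\bigl(\varphi(y_i+t,z_i)+\psi(z_i,t)\bigr),\\
H&\define2m\,(t-P)-\frac1q\sum_{i=1}^{2m}\sigma(y_i),\qquad\qquad f\define\sigma(H).
\end{align*}
Every summand of $P$ is non-negative, and every piece of $P$ is an integer linear combination of $t$ and the coordinates of $y$ and $z$.

\begin{prop}\label{prop:integer}
Let $x$ be a point with $P<t$, and let $c\in\{0,1\}^{2m}$ be such that $2tc$ is closest to $z$. Then $Bc=0$, we have $y_i>0$ if $c_i=1$ and $y_i<0$ if $c_i=0$, and
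\begin{equation}\label{eq:local}
H=2m\,(t-P)-c\T w
\end{equation}
in a neighborhood of $x$. In particular, $f$ has integer slopes.
\end{prop}
\begin{proof}
We have $t>0$ and $|z_i-2tc_i|=\psi(z_i,t)<t$ for all $i$. Since $B$ has entries in $\{0,\pm1\}$,
\[
2t\,\|Bc\|_\infty\le\|Bz\|_1+\|z-2tc\|_1\le P<t .
\]
So the integer vector $Bc$ vanishes. Next, $|\sigma(y_i+t)-2tc_i|\le\varphi(y_i+t,z_i)+\psi(z_i,t)<t$, which gives the stated signs of the $y_i$. These signs persist near $x$, where therefore $\sum_i\sigma(y_i)=c\T y=qc\T w$. This proves~\eqref{eq:local}. Finally, $H>0$ implies $P<t$, so every nonzero piece of $f$ is a piece of a function of the form~\eqref{eq:local}.
\end{proof}

\begin{rem}\label{rem:wide}
The function $f$ does have an integer network with two hidden layers, of size $2^{\bigO(n)}$. For $c\in\{0,1\}^{2m}$ with $Bc=0$, obtain $P_c$ from $P$ by replacing $\psi(z_i,t)$ with $|z_i-2tc_i|$, and let $H_c=2m(t-P_c)-c\T w-\sum_ic_i\sigma(-y_i)$. As $c\T w=c\T y/q\ge-\sum_ic_i\sigma(-y_i)$, the inequality $H_c>0$ forces $P_c<t$. In that case $c$ is the vector from Proposition~\ref{prop:integer}, and $H_c=H$. Conversely, if $H>0$, then $H=H_c$ for that vector. Hence $f=\sum_c\sigma(H_c)$. No invariant that ignores the widths can therefore prove Theorem~\ref{thm:main1}.
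\end{rem}

\subsection{Modular Obstruction on Slopes for Networks of Given Widths}\label{sec:obstruction}

Fix a ring $R$ and a max network over $R$ with input $(u,w,z,t)$. Let $L$ be an affine function with linear coefficients in $R$, and let $\beta\in R^{2m}$ be its vector of coefficients of $w$. The \emph{residue} of $L$ is
\[
\rho(L)\define(\beta_i-\beta_{m+i}+qR)_{i\in[m]}\ \in\ (R/qR)^m .
\]
The map $\rho$ is $R$-linear and vanishes on constants, on $t$, and on all coordinates of $y$ and $z$. For an argument $a$, we write $\rho_\bv(a)\define\rho(L_\bv(a))$. We say that $\bv$ \emph{settles} a layer if $\rho_\bv(a)=\rho_\bv(a')$ for each comparison $\{a,a'\}$ of this layer that is tied under $\bv$.

\begin{prop}\label{prop:freeze}
Let $0\le j\le k$, let $\bv$ settle the layers $1,\dots,j$, and let $\bv'$ extend $\bv$. Then $\rho_{\bv'}(a)=\rho_\bv(a)$ for all arguments $a$ in the layers $1,\dots,j+1$. Moreover, $\bv'$ settles the layers $1,\dots,j$.
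\end{prop}
\begin{proof}
We prove the first claim by induction over the layers. In layer~$1$, $L_\bv(a)$ does not depend on $\bv$. Assume the claim for the layers $1,\dots,i$, where $i\le j$. Consider a unit in one of them, and let $a$ and $a'$ be its selected arguments under $\bv$ and $\bv'$, respectively. By Lemma~\ref{lem:ties}(b), $a'$ cannot be eventually smaller than $a$ along $x_\bv$. So either $a=a'$, or $\{a,a'\}$ is tied under $\bv$. In both cases,
\[
\rho_{\bv'}(a')=\rho_\bv(a')=\rho_\bv(a).
\]
Hence the affine function that replaces this unit has the same residue under $\bv$ and $\bv'$. Up to a constant, an argument of layer $i+1$ is a fixed $R$-linear combination of such units and of inputs, so its residue is unchanged as well.

The second claim follows from the first, because a comparison that is tied under $\bv'$ is tied under $\bv$.
\end{proof}

For $D\subseteq[m]$, a \emph{$D$-sequence} is a sequence that lists, once each and in any order, the vectors
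\[
(qe_r,\,-B\T e_r,\,0,\,0)\quad(r\in[3b])\qquad\text{and}\qquad(0,-e_i,0,0),\ (0,-e_{m+i},0,0)\quad(i\in D).
\]
On the vectors of the first kind, $y$ vanishes. On those of the second kind, $y$ equals $-qe_i$ and $-qe_{m+i}$, respectively.

\begin{lem}\label{lem:code}
Let $\{a,a'\}$ be tied under a $D$-sequence $\bv$, and let $\rho^*=\rho_\bv(a)-\rho_\bv(a')$. Then $\supp\rho^*$ is disjoint from $D$, and it is either empty or has more than $\delta m$ elements.
\end{lem}
\begin{proof}
Let $\alpha$ and $\beta$ be the coefficients of $u$ and $w$ in $L_\bv(a)-L_\bv(a')$. Lemma~\ref{lem:ties}(a) yields $q\alpha=B\beta$, and $\beta_i=\beta_{m+i}=0$ for $i\in D$. Thus $\rho^*$ vanishes on $D$. Since $\alpha$ has entries in $R$, we also get $A\rho^*=0$ over $R/qR$. If $1\le|\supp\rho^*|\le\delta m$, then by Lemma~\ref{lem:matrix}(a) some entry of $A\rho^*$ equals a nonzero entry of $\rho^*$, a contradiction.
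\end{proof}

\begin{thm}\label{thm:obstruction}
Let $R$ be a ring and $\lambda\in R\setminus qR$. Suppose that a max network over $R$, with $n_j$ comparisons in layer $j\in[k]$, agrees with $\lambda f$ in a neighborhood of the origin. Then
\[
\prod_{j=1}^k(1+n_j)>e^{\delta m/4}.
\]
\end{thm}
\begin{proof}
\emph{Step 1: Settling all layers.} We construct sets $\emptyset=D_0\subseteq D_1\subseteq\dots\subseteq D_k$ and $D_j$-sequences $\bv_j$ that settle the layers $1,\dots,j$. Let $\bv_0$ be any $\emptyset$-sequence.

Given $\bv_{j-1}$, consider the comparisons of layer $j$ that are tied under $\bv_{j-1}$ and whose two residues differ. By Lemma~\ref{lem:code}, the supports of these differences form at most $n_j$ sets, each with more than $\delta m$ elements. Draw $\lceil\delta^{-1}\ln(1+n_j)\rceil$ elements of $[m]$ independently and uniformly. They miss one of these sets with probability at most $n_j/(1+n_j)<1$. Hence there is a set $D_j\supseteq D_{j-1}$ that meets all of them and satisfies
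\[
|D_j\setminus D_{j-1}|\le\lceil\delta^{-1}\ln(1+n_j)\rceil\le2\delta^{-1}\ln(1+n_j).
\]
Extend $\bv_{j-1}$ to a $D_j$-sequence $\bv_j$. By Proposition~\ref{prop:freeze}, $\bv_j$ settles the layers $1,\dots,j-1$, and the residues in layer $j$ have not changed. A comparison of layer $j$ that is tied under $\bv_j$ was tied under $\bv_{j-1}$. By Lemma~\ref{lem:code}, the difference of its residues vanishes on $D_j$, so it is zero by the choice of $D_j$. Thus $\bv_j$ settles layer $j$, too.

Put $D=D_k$ and $\bv=\bv_k$. By Proposition~\ref{prop:freeze}, the output has the same residue under all extensions of $\bv$.

\emph{Step 2: Computing this residue.} Let $c=(c^+,c^-)\in\{0,1\}^{2m}$ be any vector such that $Ac^+=Ac^-$ and both $c^+$ and $c^-$ vanish on $D$. Let
\[
\xi\define\bigl(0,\ (2c-\mathbf 1)/q,\ 2c,\ 1\bigr),
\]
and let $J$ be the length of the sequence $(\bv,\xi)$. Along its curve, $t=\eps^J$ and $z=2tc$. If $i$ or $i-m$ lies in $D$, then $c_i=0$ and $y_i<-t$. For all other $i$, we have $y_i=(2c_i-1)t$. In both cases $z_i=\sigma(y_i+t)$. As $Bz=0$, it follows that $P=0$ and $H\ge2mt-2mt/q\ge m\eps^J$.

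Now let $\bv'=(\bv,\xi,e_1,\dots,e_n)$. This changes the curve by $\bigO(\eps^{J+1})$. So along $x_{\bv'}$ we eventually still have $H>0$, and $y_i>0$ holds exactly if $c_i=1$. Moreover, $P$ eventually agrees there with a fixed integer linear combination $\tilde P$ of $t$ and the coordinates of $y$ and $z$. By Proposition~\ref{prop:integer}, the output $o$ of the network eventually agrees along $x_{\bv'}$ with
\[
L\define\lambda\bigl(2m(t-\tilde P)-c\T w\bigr).
\]
The affine function $L_{\bv'}(o)-L$ thus eventually vanishes along the curve. Comparing coefficients of powers of $\eps$ shows that its linear part vanishes on $e_1,\dots,e_n$. Therefore $\rho_{\bv'}(o)=\rho(L)$, which is the class of $-\lambda(c^+-c^-)$.

\emph{Step 3: Conclusion.} Suppose that $\prod_j(1+n_j)\le e^{\delta m/4}$. Then $|D|\le m/2$, and Lemma~\ref{lem:matrix}(b) provides a vector $c$ as in Step~2 with $c^+\ne c^-$. The vector $c=0$ is admissible in Step~2 as well. By Step~1 both give the same residue, so all entries of $\lambda(c^+-c^-)$ lie in $qR$. One of these entries is $\pm\lambda$, a contradiction.
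\end{proof}

\begin{rem}
The factor $\lambda$ yields a statement about precision. If the weights of a ReLU network for $f$ have the common denominator $M$, then $M^{k+1}f$ has an integer network with the same widths, as in the denominator-clearing lemma of \citet{ahm}. So $q$ divides $M^{k+1}$ unless $\prod_j(1+n_j)>e^{\delta m/4}$. For example, let $q=2^T$ and let the weights have $r$ binary digits after the point. Then either $r(k+1)\ge T$, or the size is $2^{\Omega(n/k)}$.
\end{rem}

\subsection{Division by a Prime Power}\label{sec:division}

Throughout this subsection, $F\colon\R^n\to\R$ is represented by a ReLU network with integer weights and biases, $k$ hidden layers, and $s$ neurons. We assume that a prime power $Q=p^e$ divides all slopes of $F$, and we put $d\define n+1+2s$.

Let $h=h(x)\in\R^d$ list the constant $1/Q$, the inputs $x_1,\dots,x_n$, and the two numbers $\sigma(g(x))$ and $\sigma(-g(x))$ for the pre-activation $g$ of each neuron. The vector $h$ is computed with integer weights in $k$ layers, where $1/Q$ enters as a bias. Write each bias of the given network as an integer multiple of $Q$ times the first coordinate of $h$. The identities $\sigma(g)-\sigma(-g)=g$ and the output layer then take the form
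\[
Eh(x)=0\qquad\text{and}\qquad F(x)=c\T h(x)
\]
with $E\in\Z^{s\times d}$ and $c\in\Z^d$. The first column of $E$ and the first entry of $c$ are divisible by $Q$.

\begin{lem}\label{lem:linear}
For every $x$, there is a set $I\supseteq\supp h(x)$ with the following properties.
\begin{enumerate}[(a)]
\item The vectors in $\ker E$ that are supported in $I$ form a space of dimension $n+1$.
\item By adding an integer combination of the rows of $E$ to $c$, one can obtain a vector $c'$ whose entries in $I$ are divisible by $Q$.
\end{enumerate}
\end{lem}
\begin{proof}
Call a neuron active at a point if $g>0$ there. The points with a given set of active neurons form a convex set, and the closures of the full-dimensional ones among these finitely many sets cover $\R^n$. Let $X$ be such a full-dimensional set whose closure contains $x$. Let $I$ consist of the first $n+1$ coordinates, the coordinate $\sigma(g)$ of each neuron that is active on $X$, and the coordinate $\sigma(-g)$ of each other neuron. Then $h$ is supported in $I$ on $X$, and by continuity also at $x$.

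The $s$ columns of $E$ that belong to the neuron coordinates in $I$ form a triangular matrix with diagonal entries $\pm1$. This gives (a). It also lets us choose $c'$ so that it vanishes on these $s$ coordinates. Since $F={c'}\T h$ on $X$, the entries of $c'$ at the inputs are slopes of $F$ and hence divisible by $Q$. The first entry of $c'$ is divisible by $Q$ by construction.
\end{proof}

Let $L$ bound the bit lengths of $Q$ and of the entries of $E$ and $c$. The next two lemmas are proved in Appendices~\ref{app:circuit} and~\ref{app:clusters}.

\begin{lem}\label{lem:circuit}
There is a Boolean circuit of size $\poly(d,L)$ and depth $\poly(\log(dLp))$ that performs the following task. Given a set $J\subseteq[d]$ of linearly dependent columns of $E$, it finds an index $i\in J$ and an integer vector $v\in\ker E$ supported in $J$ with $v_i\equiv1\pmod Q$, and it outputs
\[
U_J\define v_i\,\mathrm{Id}-ve_i\T\qquad\text{and}\qquad a_J\define\Bigl\lfloor\frac{c\T v}{Q}\Bigr\rfloor e_i-\frac{v_i-1}{Q}\,c .
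\]
\end{lem}

\begin{lem}\label{lem:clusters}
Let $h\in\R^d$, $K\in\N$, and $\Lambda=d\cdot d!\,K^d$. The nonzero numbers $|a\T h|$ with $a\in\Z^d$ and $\|a\|_\infty\le K$ are covered by at most $d$ intervals of the form $[\mu,\Lambda\mu]$ with $\mu>0$.
\end{lem}

\begin{prop}\label{prop:division}
The function $F/Q$ is represented by a ReLU network with integer weights, $\poly(d,L)$ neurons, and $k+n\cdot\poly(\log(dLp))$ hidden layers.
\end{prop}
\begin{proof}
Let $\Delta\in\N$ bound the absolute values of the minors of $E$, with $\log\Delta\le\poly(d,L)$. For an integer $\Theta>d^2\Delta$, consider the following procedure. It starts with $r=h(x)$. While $r\ne0$, it sets
\[
\tau=\|r\|_1\qquad\text{and}\qquad J=\{\nu\in[d]:\Theta|r_\nu|>\tau\},
\]
adds $a_J\T r$ to a running total, and replaces $r$ with $r'=U_Jr=v_ir-r_iv$.

\emph{Correctness.} We show that $r$ stays in $\ker E$ and supported in the set $I$ of Lemma~\ref{lem:linear}. Assume this for the current $r\ne0$. If the columns $J$ were independent, Cramer's rule would give $|r_\nu|\le\Delta\sum_{\nu'\notin J}|r_{\nu'}|\le d\Delta\tau/\Theta$ for all $\nu$. Summing over $\nu$ would yield $\tau<\tau$. So Lemma~\ref{lem:circuit} applies, and $\supp v\subseteq J\subseteq\supp r$. Hence $r'\in\ker E$ and $\supp r'\subseteq\supp r\setminus\{i\}$.

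By Lemma~\ref{lem:linear}(b), $Q$ divides $c\T v={c'}\T v$. Consequently,
\[
\frac{c\T r'}{Q}+a_J\T r=\frac{v_i\,c\T r-r_i\,c\T v}{Q}+\frac{r_i\,c\T v}{Q}-\frac{(v_i-1)\,c\T r}{Q}=\frac{c\T r}{Q}.
\]
The space of kernel vectors supported in $\supp r$ shrinks in each round, because it loses $v$. By Lemma~\ref{lem:linear}(a), we reach $r=0$ after at most $n+1$ rounds. The total is then $c\T h(x)/Q=F(x)/Q$.

\emph{Implementation.} Call $\Theta$ \emph{good} for $x$ if no ratio $|r_\nu|/\tau$ occurring in the procedure lies in $(1/\Theta,2/\Theta)$. In this case $\min\{\tau,\sigma(\Theta|r_\nu|-\tau)\}$ encodes at scale $\tau$ whether $\nu\in J$. Since $|r_\nu|\le\tau$ for all $\nu$, Lemmas~\ref{lem:scale} and~\ref{lem:circuit} give a network for one round with $\poly(d,L)$ neurons and $\poly(\log(dLp))$ layers. For $r=0$, it returns zeros. Concatenating $n+1$ rounds gives a network that returns $F(x)/Q$ whenever $\Theta$ is good for $x$.

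\emph{Choice of $\Theta$.} Each $r$ arises from $h$ by at most $n+1$ matrices $U_J$, whose entries have $\poly(d,L)$ bits. Thus all the numbers $|r_\nu|$ and $\tau$ have the form $|a\T h|$ with $a\in\Z^d$ and $\|a\|_\infty\le K$, where $K$ is independent of $x$ and $\Theta$. By Lemma~\ref{lem:clusters}, for fixed $x$ all nonzero ratios $|r_\nu|/\tau$ lie in at most $d^2$ intervals of the form $[\mu/\Lambda,\mu\Lambda]$, and these intervals do not depend on $\Theta$. Let $\Theta_j=d^2\Delta(2\Lambda^2)^j$ for $j\in[2d^2+1]$. Each of the intervals meets $(1/\Theta_j,2/\Theta_j)$ for at most one $j$. So for every $x$ most of the $\Theta_j$ are good, and the median of the corresponding $2d^2+1$ networks represents $F/Q$.
\end{proof}

\subsection{Proofs of Main Results}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main1}]
Let $b=\lfloor(n-1)/131\rfloor$, and let $f_{n,q}$ be the function $f$ of Section~\ref{sec:function}, applied to the first $131b+1$ inputs. It has integer slopes by Proposition~\ref{prop:integer}. Using $|\eta|=2\sigma(\eta)-\eta$ and $\eta=\sigma(\eta)-\sigma(-\eta)$, we can write $qH$ as a combination of the values of $\sigma$ at
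\[
y_i,\ \ y_i+t,\ \ y_i+t-z_i,\ \ \pm z_i,\ \ z_i-t,\ \ z_i-2t\quad(i\in[2m]),\qquad(Bz)_r\quad(r\in[3b]),\qquad\pm t .
\]
These are $451b+2\le4n$ neurons, and the coefficients are integers. The linear terms in $t$ arising from $\psi$ sum to $2m(t-|t|)=-4m\,\sigma(-t)$, which gives $\sigma(-t)$ a coefficient of order $qm^2$. We move one factor $m$ into the first layer by using the neuron $\sigma(-mt)$ instead. All weights are then $\bigO(qn)$. Since $f=\frac1q\sigma(qH)$, this proves~(a).

For (b), set the unused inputs to zero. As $1/q\notin R$, we may apply Theorem~\ref{thm:obstruction} with $\lambda=1$. Since $n\le262b$, we have $m\ge n/9$, and the claim holds with $\gamma=\delta/36$.
\end{proof}

Corollary~\ref{cor:decimal} follows because $1/3$ is not a decimal fraction and one of the $k$ factors $1+n_j$ is at least $2^{\gamma n/k}$. For Theorem~\ref{thm:main2}, we need one more lemma, which is proved in Appendix~\ref{app:lists}.

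\begin{lem}\label{lem:lists}
For $d,\theta\in\N$, there are $\bigO(d^2\log p)$ lists of $p^\theta$ vectors in $\F_p^d$ with the following property. Let $V\subseteq\F_p^d$ be a subspace of codimension at most $\theta$, and take from each list its first member in $V$, if there is one. Then these vectors span $V$.
\end{lem}

We also use that spanning sets of kernels and solutions of linear systems over $\F_p$ in dimension $d$ can be computed by Boolean circuits of size $\poly(d,p)$ and depth $\poly(\log(dp))$ \citep{bgh,mulmuley}.

\begin{proof}[Proof of Theorem~\ref{thm:main2}]
We use the notation of Section~\ref{sec:division} with $F=pf$ and $Q=p$. We may assume $\ell\le d$, and we put $\theta=\lceil d/\ell\rceil$. Let $C\subseteq\F_p^d$ be the row space of $E$ modulo $p$. For a scalar or vector $\omega$ over $\F_p$, let $\hat\omega$ be its lift with entries in $\{0,\dots,p-1\}$. For $\omega\in\F_p^d$, put
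\[
\val\omega\define\hat\omega\T h/p .
\]
If $\omega\in C$, then $\hat\omega$ is an integer combination of the rows of $E$ plus $p$ times an integer vector. So $\val\omega$ equals an integer linear form in $h$. Moreover, for vectors $\omega_\nu$ supported in a set $J$ and $\lambda_\nu\in\F_p$,
\begin{equation}\label{eq:carry}
\Bigl\langle\sum_\nu\lambda_\nu\omega_\nu\Bigr\rangle=\sum_\nu\hat\lambda_\nu\val{\omega_\nu}-a\T h,\qquad\text{where } a=\Bigl\lfloor\frac1p\sum_\nu\hat\lambda_\nu\hat\omega_\nu\Bigr\rfloor\text{ is supported in }J.
\end{equation}

\emph{Step 1: Sorting.} For $j\in[d^2-d+1]$, define the keys $\kappa_\nu=4^{j\nu}|h_\nu|$ for $\nu\in[d]$. Call $j$ \emph{good} for $x$ if any two nonzero keys differ by a factor of at least $2$. Each pair of coordinates violates this for at most one $j$, so most $j$ are good. By taking a median at the end, it suffices to build for each $j$ a network that is correct whenever $j$ is good.

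Sort the keys into $\tau_1\ge\dots\ge\tau_d$, say $\tau_i=\kappa_{\pi(i)}$, and let $\tau_{d+1}=0$. For $i'\le i$, the number $\min\{\tau_i,2\sigma(\kappa_\nu-\tau_{i'+1})\}$ encodes at scale $\tau_i$ whether $\nu\in\{\pi(1),\dots,\pi(i')\}$. We call anything that a Boolean circuit computes from these bits \emph{known at level $i$}. Let
\[
J_i\define[d]\setminus\{\pi(1),\dots,\pi(i-1)\}\qquad\text{and}\qquad C_i\define\{\omega\in C:\supp\omega\subseteq J_i\}.
\]
The sets $J_1,\dots,J_{i+1}$ are known at level $i$. Since $|h_\nu|\le4^{-\nu}\tau_i$ for $\nu\in J_i$, we have
\begin{equation}\label{eq:small}
|h_\nu|\le\tau_i\ \text{ for }\nu\in J_i,\qquad\text{and}\qquad|\val\omega|\le\tau_i\ \text{ for }\omega\text{ supported in }J_i .
\end{equation}
Let $\omega_{i,1},\dots,\omega_{i,d}$ be a spanning set of $C_i$, computed from $J_i$ by a fixed circuit.

\emph{Step 2: Computing all values $\val{\omega_{i,\nu}}$.} For $i=1$, these are fixed integer linear forms in $h$. We show how to pass from level $i$ to a level $i'$ with $i<i'\le i+\theta$.

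For each $\lambda$ in the lists of Lemma~\ref{lem:lists}, let $\omega_\lambda=\sum_\nu\lambda_\nu\omega_{i,\nu}$. First, we compute all $\val{\omega_\lambda}$ by~\eqref{eq:carry}. Here the $\hat\lambda_\nu$ are fixed weights, and $a$ is known at level $i$. By~\eqref{eq:small}, Lemma~\ref{lem:scale}(b) yields $a\T h$.

Second, the subspace $V=\{\lambda\in\F_p^d:\sum_\nu\lambda_\nu\omega_{i,\nu}\in C_{i'}\}$ has codimension at most $\theta$. The bit stating that $\lambda$ is the first member of its list in $V$ is known at level $i'$. If this bit is one, then $|\val{\omega_\lambda}|\le\tau_{i'}$ by~\eqref{eq:small}. So Lemma~\ref{lem:scale}(b) lets us multiply $\val{\omega_\lambda}$ by this bit. Summing over each list gives the values of $\bigO(d^2\log p)$ vectors that span $C_{i'}$.

Third, these vectors are known at level $i'$, and so are coefficients that express each $\omega_{i',\nu}$ through them. By~\eqref{eq:carry}, \eqref{eq:small}, and Lemma~\ref{lem:scale}(b), we obtain $\val{\omega_{i',\nu}}$.

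Every level is reached from level~$1$ by at most $\ell$ consecutive passages of this kind.

\emph{Step 3: Summation.} Let $i_0=|\supp h|$, and let $\chi_1\in\F_p^d$ be the reduction of $c$. By Lemma~\ref{lem:linear}(b), the coset $\chi_1+C$ contains a vector that vanishes on $\supp h=\{\pi(1),\dots,\pi(i_0)\}$. For $2\le i\le i_0+1$, we can therefore compute from $J_i$, by a fixed circuit, a vector $\chi_i\in\chi_1+C$ supported in $J_i$. As $\val{\chi_{i_0+1}}=0$,
\[
f=\frac{c\T h}{p}=\Bigl\lfloor\frac cp\Bigr\rfloor\T h+\sum_{i=1}^{i_0}\bigl(\val{\chi_i}-\val{\chi_{i+1}}\bigr).
\]
For $i\le i_0$, we have $\chi_i=\chi_{i+1}+\sum_\nu\lambda_\nu\omega_{i,\nu}$ with coefficients known at level $i$. By~\eqref{eq:carry}, the $i$-th summand equals $\sum_\nu\hat\lambda_\nu\val{\omega_{i,\nu}}-a\T h$, where $a$ is supported in $J_i$ and known at level $i$. Lemma~\ref{lem:scale}(b) computes it. For $i>i_0$, the same subnetwork returns $0$ because $\tau_i=0$. So we may sum over all $i\in[d]$.

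\emph{Step 4: Size and depth.} All Boolean circuits read only the bits from Step~1, so they run in parallel before Step~2. They perform arithmetic and linear algebra in dimension $\poly(d,\log p)$, at most $\poly(d,p)$ times for each member of the lists. Selecting the first suitable member of a list takes constant depth, since the fan-in is unbounded. Hence the circuits have depth $\poly(\log(dp))$ and $p^\theta\poly(d,p)$ gates in total. After they have been evaluated, each passage takes $\bigO(1)$ layers. Including the computation of $h$, the sorting, and the median, we use $k+\bigO(\ell)+\poly(\log(dp))$ layers and $p^\theta\poly(d,p)$ neurons. The claim follows from $d\le2(n+s)$.
\end{proof}

The lower bound in Corollary~\ref{cor:tight} is Theorem~\ref{thm:main1}(b). For the upper bound, apply Theorem~\ref{thm:main2} to the network for $pf_{n,p}$ from Theorem~\ref{thm:main1}(a), with $\ell$ a small constant multiple of $k$. The factor $\poly(n)$ is absorbed because $n/k\ge\log n$.

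\begin{proof}[Proof of Theorem~\ref{thm:main3}]
Let $M$ be the product of the positive denominators of all weights and biases. Multiply all weights by $M$, and the biases of the $j$-th affine map by $M^j$. This gives a network with integer weights and biases for $F=M^{k+1}f$. All numbers involved have $\poly(n,s,\log W)$ bits.

Write $M^{k+1}=q_0q_1$, where $q_0$ divides a power of $N$ and $q_1$ is coprime to $N$. Since the slopes of $f$ are $N$-ary fractions, $q_1$ divides all slopes of $F$. If $q_1=1$, then $f=F/q_0$ and we are done. Otherwise, let $Q_1,\dots,Q_r$ be the maximal prime powers dividing $q_1$. We have $r\le\log_2q_1$, and the underlying primes are at most $W$. By B\'ezout's identity, $1/q_1=\sum_ia_i/Q_i$ for some integers $a_i$. Hence
\[
f=\sum_{i=1}^r\frac{a_i}{q_0}\cdot\frac F{Q_i}.
\]
The coefficients $a_i/q_0$ are $N$-ary fractions. Placing the networks for the $F/Q_i$ from Proposition~\ref{prop:division} side by side proves the theorem.
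\end{proof}

\section{Conclusions}\label{sec:conclusions}

For networks of unlimited size, the restriction to $N$-ary weights costs $\Theta(\log n)$ layers in the worst case. We have shown that, for networks of polynomial size with polynomially bounded numerators and denominators, it costs $n^{1+o(1)}$ layers. At constant depth, removing a single weight $1/3$ can raise the size from linear to exponential. Taking $q=5$ and $q=2$ gives the same separation between decimal and binary weights, and between binary and integer weights.

These are worst-case statements about exact representation. The function $f_{n,q}$ was designed for the purpose, and we did not try to optimize the very small constant $\gamma$.

Regarding methods, \citet{ahm} propose to separate depths by homomorphisms that vanish on all functions of a given depth, whatever the widths. By Remark~\ref{rem:wide}, such invariants cannot detect the effect studied here. The residue is sensitive to width, because a layer with $n_j$ neurons is settled by $\bigO(\log(1+n_j))$ further orders of magnitude.

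The same authors ask whether the choice of a subfield of $\R$ affects expressiveness. For depth alone, the theorem of \citet{bhrsy} shows that two hidden layers suffice over every subfield. Our lower bound says nothing about fields, since then $R/qR=0$. We therefore leave open the following version of their question, which takes size into account.

\begin{question}
Let a CPWL function whose pieces have rational coefficients be represented by a ReLU network with real weights, $k$ hidden layers, and $s$ neurons. Is it represented by a network with rational weights, $\bigO(k)$ hidden layers, and $(ns)^{\bigO(k)}$ neurons?
\end{question}

\appendix
\section{Appendix: Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:matrix}}\label{app:matrix}

Split the rows into three blocks of $b$ rows. In each column and each block, place a single one in a row chosen uniformly and independently.

Property~(b) holds for every outcome. The average row sum is $32$, so by the inequality of arithmetic and geometric means, $Ac$ takes at most $33^{3b}$ values for $c\in\{0,1\}^m$. Since $33^3<2^{16}$, this is less than $2^{m/2}\le2^{|U|}$. Two vectors supported in $U$ therefore have the same image.

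For (a), let $|U|=j$ with $1\le j\le\delta m$, so that $j/b\le2^{-24}$. If $U$ violates (a), its ones occupy at most $j/2$ rows in each block. When they are placed one after another, at least $j/2$ of them then fall into a row that is already occupied. In one block, this has probability at most $2^j(j/b)^{j/2}$. So some set of size $j$ violates (a) with probability at most
\[
\Bigl(\frac{em}{j}\Bigr)^j\,8^j\Bigl(\frac jb\Bigr)^{3j/2}=\Bigl(256\,e\sqrt{j/b}\Bigr)^j\le\Bigl(\frac e{16}\Bigr)^j .
\]
The sum of these bounds over $j\ge1$ is less than one. \qed

\subsection{Proof of Lemma~\ref{lem:circuit}}\label{app:circuit}

Iterated sums, iterated products, and division with remainder of integers have Boolean circuits of polynomial size and polylogarithmic depth \citep{bch}. The same holds for determinants of integer matrices \citep{berkowitz}. We compose a constant number of such stages with one modular inversion.

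For all $j\in[d]$ in parallel, compute the Gram determinant of the columns $J\cap[j]$ of $E$, padding the Gram matrix by an identity matrix to size $d\times d$. Take the first $j$ for which it vanishes. Then $j\in J$, the columns $J\cap[j-1]$ are independent, and column $j$ lies in their span. Cramer's rule for the normal equations gives a nonzero integer vector $v'\in\ker E$ supported in $J\cap[j]$, with entries of $\poly(d,L)$ bits.

Test all powers of $p$ up to this bit length in parallel, and divide $v'$ by the largest one that divides all its entries. Call the result $v''$, and let $i$ be the first index with $p\nmid v''_i$. Compute an inverse $\alpha$ of $v''_i$ modulo $p$ by the Euclidean algorithm. After reduction modulo $p$, this takes size and depth $\poly(\log p)$. Put
\[
v\define\Bigl(\alpha\sum_{\nu=0}^{e-1}(1-\alpha v''_i)^\nu\Bigr)v''.
\]
Then $v_i=1-(1-\alpha v''_i)^e\equiv1\pmod Q$. Since $e\le L$, the entries of $v$ have $\poly(d,L)$ bits. Finally, $U_J$ and $a_J$ are obtained by integer arithmetic. \qed

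\subsection{Proof of Lemma~\ref{lem:clusters}}\label{app:clusters}

Among the integer vectors with $\|a\|_\infty\le K$, choose $a_1,\dots,a_d$ successively so that $a_i$ minimizes $|a\T h|$ outside the span of $a_1,\dots,a_{i-1}$. The numbers $\mu_i=|a_i\T h|$ are non-decreasing. Let $a$ be any of these integer vectors with $a\T h\ne0$, and let $i$ be minimal such that $a$ lies in the span of $a_1,\dots,a_i$. Then $|a\T h|\ge\mu_i$ by the choice of $a_i$. By Cramer's rule, the coefficients of $a$ in the basis $a_1,\dots,a_d$ have absolute value at most $d!\,K^d$. Hence $|a\T h|\le\Lambda\mu_i$, which also shows $\mu_i>0$. \qed

\subsection{Proof of Lemma~\ref{lem:lists}}\label{app:lists}

Choose all members of $\Gamma$ lists uniformly and independently. Fix a subspace $V$ of codimension at most $\theta$ and a proper subspace $V'\subsetneq V$. A list has a member in $V$ with probability at least $1-(1-p^{-\theta})^{p^\theta}\ge1/2$. Given that it does, its first such member is uniform in $V$, and so it lies outside $V'$ with probability at least $1/2$. Thus all selected vectors lie in $V'$ with probability at most $(3/4)^\Gamma$. There are at most $p^{2d^2}$ pairs $(V,V')$, so some $\Gamma=\bigO(d^2\log p)$ makes the total failure probability less than one. \qed

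\end{document}
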